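\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Proposition}{Proposition}
\newtheorem{Lemma}{Lemma}
\numberwithin{equation}{section}
\newcommand{\dfc}{\operatorname{def}}
\newcommand{\cA}{\mathcal{A}}

\begin{document}

\title{Non-Vanishing Probability for Permanents of Random Constrained Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The permanent of a random $n\times n$ zero--one matrix with $r$ ones in each row is known to be concentrated around the van der Waerden bound when $r$ grows faster than $\sqrt n$. For fixed $r$ it vanishes with high probability. In this paper we ask how unlikely a non-zero permanent is. Row $i$ has a deterministic number $r_i\ge1$ of positive entries, placed uniformly and independently of the other rows. Assuming only that the proportion of rows with $r_i=k$ converges for each $k$, we determine the exponential rate of the probability that the permanent is non-zero. The rate is given by a variational formula of Parisi type, whose order parameter is a non-decreasing function. As special cases, we obtain closed forms for every fixed common row sum $r\ge2$, for cuckoo hashing with a fixed number $r\ge3$ of choices at all loads between the threshold and one, and for a family of mixed row sums.

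\vspace{0.1in}\noindent\textbf{Key words:} Permanent, Row Constrained Random Matrices, Large deviations, Interpolation method.

\vspace{0.1in}\noindent\textbf{AMS Subject Classification:} Primary: 60C05, 60F10, 15A15.
\end{abstract}

\section{Introduction}\label{intro}

The permanent of a non-negative matrix is positive exactly when its rows can be matched to distinct columns through positive entries, and the study of this event for random matrices goes back to (Erd\H{o}s and R\'enyi, 1964). For independent rows with a fixed number $r\ge3$ of ones, (Dietzfelbinger et al., 2010), (Fountoulakis and Panagiotou, 2012) and (Frieze and Melsted, 2012) found the threshold $\alpha_r<1$ below which $\alpha n$ rows can be matched into $n$ columns with high probability. This is the load threshold of cuckoo hashing. For general degree distributions, (Bordenave, Lelarge and Salez, 2013) computed the typical size of a maximum matching. Later (Ganesan, 2021) considered square matrices with prescribed row sums $r_1,\ldots,r_n$ and gave conditions for a law of large numbers for the permanent. For zero--one matrices with $r_i=r$ the mean is the van der Waerden bound $r^nn!/n^n$, and his condition is $r/\sqrt n\to\infty$.

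For fixed $r\ge3$ this mean is exponentially large, but it comes entirely from a rare event, since a typical matrix has an empty column. In this paper we find the exponential rate of the probability that the permanent is non-zero, for every sequence of row sums with a limiting profile. The results above describe typical behaviour and do not give this rate. When all $r_i=2$ it follows from the classical enumeration of graphs with unicyclic components, see (Kolchin, 1999), and the more restrictive class of hyperforests is counted in (Bedini, Caracciolo and Sportiello, 2009). The large deviation principles of (Bordenave and Caputo, 2015) express questions of this kind, for related graph models, as optimization problems over laws of infinite random trees. To our knowledge the rate has not been computed even when all $r_i=3$.

We state Theorem~\ref{main} and its explicit cases below. Section~\ref{prelim} solves a version of the problem with a Poisson number of rows, and Section~\ref{proofsec} deduces the results for deterministic row sums.

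\subsection*{\em Constrained Random Matrices}

Let $1\le r_1,\ldots,r_n\le n$ be deterministic integers, which may depend on $n$. Let $X$ be uniformly distributed over the $n\times n$ zero--one matrices with these row sums. Let $Z_{i,j}$ be i.i.d.\ positive random variables, independent of $X$, and put
\[
Y=[X_{i,j}Z_{i,j}],\qquad T_n=\operatorname{per}(Y).
\]
The event $\{T_n>0\}$ depends only on $X$.

Let $\mathcal P$ be the set of polynomials $\xi(t)=\sum_{k\ge1}c_kt^k$ with all $c_k\ge0$, and let $\Theta$ be the set of non-decreasing functions $\theta:[0,1]\to[0,1]$. For $\xi\in\mathcal P$ and $\theta\in\Theta$ define
\begin{equation}\label{gD}
g(t):=\int_t^1\theta(s)\xi''(s)\,ds,\qquad D:=1+c_1e^{g(0)}+\int_0^1e^{g(t)}\xi''(t)\,dt
\end{equation}
and
\begin{equation}\label{Fdef}
F(\xi,\theta):=\log D-\int_0^1g(t)\,dt .
\end{equation}
Throughout, $0\log0=0$ and $[n]=\{1,\ldots,n\}$.

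\begin{Theorem}\label{main}
Suppose that $n^{-1}\#\{i:r_i=k\}\to p_k$ for each $k\ge1$. Then
\begin{equation}\label{formula}
\lim_{n\to\infty}\frac1n\log\mathbb P(T_n>0)=J(p):=\inf_{\xi\in\mathcal P,\ \theta\in\Theta}\Big\{F(\xi,\theta)+\sum_{k:\,c_k>0}p_k\log\frac{p_k}{e\,c_k}\Big\}.
\end{equation}
\end{Theorem}

The row sums need not be bounded, and $\sum_kp_k$ may be less than one. In particular, taking $r_i=n$ for some of the rows covers rectangular matrices. If the law of $Z_{1,1}$ has no atoms, then $\{T_n>0\}$ and $\{\det Y\neq0\}$ agree almost surely, so $J(p)$ is also the rate of the probability that $Y$ is invertible. We do not determine the subexponential factor.

To illustrate the formula we solve it in three cases. For $r\ge3$ let $\lambda=\lambda_r$ be the unique positive root of
\begin{equation}\label{lambda}
\frac1\lambda-\frac1{e^\lambda-1}=\frac1r .
\end{equation}
The threshold mentioned above is $\alpha_r=\lambda/\big(r(1-e^{-\lambda})^{r-1}\big)$.

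\begin{Corollary}\label{cor}
(a) If $r_i=r$ for all $i$, with $r\ge3$ fixed, then
\[
\mathbb P(T_n>0)^{1/n}\longrightarrow\rho_r:=\frac{r(e^\lambda-1)}{\lambda}\exp\Big(-1-\frac{r-1}{r}\lambda\Big).
\]
(b) Fix $r\ge3$. For $1-e^{-\lambda}\le b<1$ put
\[
c=\frac{\lambda}{r(e^\lambda-1)(1-b)b^{r-2}},\qquad \alpha=b+c\big(1-b^r-r(1-b)b^{r-1}\big).
\]
Every $\alpha\in[\alpha_r,1)$ arises in this way. If $p_r=\alpha$ and all other $p_k$ vanish, then
\[
J(p)=\alpha\log\frac\alpha c-\log(1-b)-b-\frac{r-1}{r}\,\lambda b .
\]
(c) Let $\xi\in\mathcal P$ satisfy $c_1=0<c_2$, and suppose that $1/\xi''$ is concave on $[0,1]$. If $p_1=0$ and $p_k=\int_0^1k(k-1)c_kt^{k-2}/\xi''(t)\,dt$ for $k\ge2$, then
\[
J(p)=\int_0^1\log\xi''(t)\,dt+\sum_{k:\,c_k>0}p_k\log\frac{p_k}{e\,c_k}.
\]
\end{Corollary}

For example, $\rho_3\approx0.9286$ and $\rho_4\approx0.9779$. Part (b) is the exponent of the probability that cuckoo hashing with $r$ choices succeeds at load $\alpha$. Part (c) with $\xi=t^2$ recovers the value $\rho_2=2/e$. With $\xi''=1+a^2t^2$ and $0<a^2\le1/3$ we have $p_2=a^{-1}\arctan a$, so part (c) covers all mixtures of row sums $2$ and $4$ with $p_2\ge\pi/(2\sqrt3)$. The optimal $\theta$ in the proof of (b) is a step function, whereas in the proof for these mixtures it is continuous and strictly increasing on an interval.

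We prove the upper bound by interpolation. The scheme follows the idea of the broken replica bounds of (Guerra, 2003) and (Franz and Leone, 2003). Rows are gradually replaced by rows with a single entry, as in the study of the typical rank by (Coja-Oghlan et al., 2019). Here the new rows carry levels, and $\theta$ sets a penalty for the deficiency at each level. For the lower bound we use the optimal $\theta$ to design a block triangular matrix, in the spirit of (Dulmage and Mendelsohn, 1958). The optimality conditions for $\theta$ turn out to be the conditions under which the blocks have almost perfect matchings.

\section{Preliminaries}\label{prelim}

In this section a \emph{row} is a tuple $\mathbf e\in[n]^k$ with $k\ge1$. Its coordinates are called \emph{entries} and may repeat. A \emph{family} is a finite multiset of rows. A matching assigns distinct columns to some of the rows, each row receiving one of its entries. The \emph{deficiency} $\dfc(\cA)$ of a family $\cA$ is the number of rows left out by a maximum matching, and $\cA$ is \emph{matchable} if $\dfc(\cA)=0$.

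The \emph{Poisson family} with polynomial $\xi\in\mathcal P$ contains, independently for each $k$, a Poisson$(nc_k)$ number of independent uniform $k$-tuples. The \emph{weight} of a set of families is $e^{n\xi(1)}$ times its probability. Equivalently, a $k$-tuple has weight $c_kn^{1-k}$, and the weight of a family is the product of the weights of its rows divided by the factorials of their multiplicities. So the weight of a union of two families is at most the product of their weights, with equality if they have no row in common. Let $A_n(\xi)$ be the weight of all matchable families and $B_n(\xi)$ the weight of those with exactly $n$ rows.

Every $\theta\in\Theta$ agrees almost everywhere with $t\mapsto\zeta([0,t])$ for a probability measure $\zeta$ on $[0,1]$. With $g$ and $D$ as in (\ref{gD}), put
\begin{equation}\label{MG}
M(t):=\frac1D\Big(c_1e^{g(0)}+\int_0^te^{g}\xi''\Big),\qquad \Gamma(t):=\int_t^1(M(s)-s)\,\xi''(s)\,ds .
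\end{equation}

\begin{Proposition}\label{prop}
Let $\xi\in\mathcal P$. The minimum $\Lambda(\xi):=\min_{\theta\in\Theta}F(\xi,\theta)$ exists, and $\theta$ attains it if and only if
\begin{equation}\label{opt}
\Gamma(t)=\min_{[0,1]}\Gamma\quad\text{for every $t$ in the support of $\zeta$}.
\end{equation}
Moreover,
\begin{equation}\label{bounds}
e^{n\Lambda(\xi)-o(n)}\le A_n(\xi)\le e^{n\Lambda(\xi)},
\end{equation}
where the upper bound holds for every $n$.
\end{Proposition}

For illustration, $\theta\equiv0$ gives the first moment bound $A_n(\xi)\le(1+\xi'(1))^n$. If $c_1=0$, then $\theta\equiv1$ gives the trivial bound $A_n(\xi)\le e^{n\xi(1)}$.

\subsection*{\em Proof of Proposition~\ref{prop}}

The function $F$ is continuous under weak convergence of $\zeta$, so the minimum exists. Since $g$ is linear in $\zeta$, H\"older's inequality shows that $F$ is convex in $\zeta$. By Fubini's theorem, the derivative of $F$ along the segment from $\zeta$ to another measure $\tilde\zeta$, at $\zeta$, equals
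\[
\int_0^1\big(\tilde\theta(s)-\theta(s)\big)(M(s)-s)\,\xi''(s)\,ds=\int\Gamma\,d\tilde\zeta-\int\Gamma\,d\zeta .
\]
This is non-negative for all $\tilde\zeta$ exactly when (\ref{opt}) holds.

Both bounds in (\ref{bounds}) use the following facts. Let $U(\cA)$ be the set of columns used by every maximum matching of $\cA$. Write $\mathbf e\subset U$ if all entries of $\mathbf e$ lie in $U$. Adding a row enlarges the maximum matching exactly when some maximum matching misses one of its entries. Hence
\begin{equation}\label{add}
\dfc(\cA+\mathbf e)=\dfc(\cA)+\mathbf 1\big(\mathbf e\subset U(\cA)\big).
\end{equation}
Thus $j\in U(\cA)$ means that the row $(j)$ lies in the span of $\cA$ in the transversal matroid. It follows that $U(\cA)$ can only grow when rows are added. Also $|U(\cA)|\le|\cA|$, so a matchable family with $i$ rows stays matchable with probability at least $1-i/n$ when a uniform tuple is added.

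\medskip\noindent\emph{Proof of the upper bound in (\ref{bounds})}: We show that $A_n(\xi)\le e^{nF(\xi,\theta)}$ for all $\theta$. By continuity we may assume that $\theta=\theta_j$ on $(b_{j-1},b_j]$, where $0=b_0<\cdots<b_m=1$ and $0<\theta_1\le\cdots\le\theta_m\le1$. Put $\theta_0=0$, $\theta_{m+1}=1$, $\zeta_j=\theta_{j+1}-\theta_j$ and $\chi(t)=\xi(t)-c_1t$.

For $0\le\tau\le1$ take $m+1$ independent Poisson families, called levels. Level $0$ has polynomial $c_1t+(1-\tau)\chi(t)$. Level $j\ge1$ has polynomial $\tau\big(\chi'(b_j)-\chi'(b_{j-1})\big)t$, so its rows have one entry. Let $\cA_j$ be the union of levels $0,\ldots,j$, let $U_j=U(\cA_j)$ and $\beta_j=|U_j|/n$, and define
\[
W:=\prod_{j=0}^m\Big(\frac{\theta_j}{\theta_{j+1}}\Big)^{\dfc(\cA_j)},
\]
with $0^0=1$. At $\tau=0$ this is the indicator that $\cA_0$ is matchable, so $\mathbb E_0W=e^{-n\xi(1)}A_n(\xi)$.

The sets $U_j$ increase with $j$. By (\ref{add}), adding a row $\mathbf e$ to level $i$ multiplies $W$ by $\theta_l$, where $l$ is the least $j\ge i$ with $\mathbf e\subset U_j$, and $l=m+1$ if there is none. This factor equals $1-\sum_{j=i}^m\zeta_j\mathbf 1(\mathbf e\subset U_j)$. For a Poisson variable $N$ with mean $a$ and a bounded function $f$ we have $\frac{d}{da}\mathbb Ef(N)=\mathbb E(f(N+1)-f(N))$. Applying this to the multiplicity of each row in each level, and then using the convexity of $\chi$, we get
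\begin{align}
\frac{d}{d\tau}\mathbb E_\tau W&=n\,\mathbb E_\tau\Big[W\sum_{j=0}^m\zeta_j\big(\chi(\beta_j)-\chi'(b_j)\beta_j\big)\Big]\nonumber\\
&\ge-n\,\mathbb E_\tau W\cdot\sum_{j=0}^m\zeta_j\big(b_j\chi'(b_j)-\chi(b_j)\big).\label{deriv}
\end{align}
The last sum equals $\int_0^1(1-\theta(t))\,t\,\xi''(t)\,dt=\xi'(1)-\xi(1)-\int_0^1g$.

At $\tau=1$ all rows have one entry, and $W$ is a product of $n$ independent factors, one for each column. Represent the rows at a given column by a Poisson$(c_1)$ number of points at $0$ and a Poisson process of density $\xi''$ on $(0,1]$, the points in $(b_{j-1},b_j]$ forming level $j$. One lowest point contributes the factor $1$, and every other point of level $j$ contributes $\theta_j$. Conditioning on the lowest point, the expected factor of the column is
\[
e^{-\xi'(1)}+c_1e^{-c_1-\int_0^1(1-\theta)\xi''}+\int_0^1\xi''(t)\,e^{-\xi'(t)-\int_t^1(1-\theta)\xi''}dt=e^{-\xi'(1)}D .
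\]
Integrating (\ref{deriv}) now gives $A_n(\xi)\le D^ne^{-n\int_0^1g}$. \qed

\medskip
The lower bound needs five lemmas. The first shows that a small deficiency can be ignored.

\begin{Lemma}\label{repair}
Let $0\ne\xi\in\mathcal P$, let $\epsilon_n\to0$ and let $\mathcal E_n$ be a set of families of deficiency at most $\epsilon_nn$. Then $\mathcal E_n$ has weight at most $e^{o(n)}A_n(\xi)$. If all its families have $n+O(1)$ rows, then its weight is at most $e^{o(n)}B_n(\xi)$.
\end{Lemma}

\begin{proof}
Each family in $\mathcal E_n$ is the union of a matchable family and a family of at most $\epsilon_nn$ rows. Families of the second kind have total weight $\sum_{j\le\epsilon_nn}(n\xi(1))^j/j!=e^{o(n)}$, which proves the first claim. Let $a_i$ be the weight of the matchable families with $i$ rows. By the remarks after (\ref{add}), $a_{i+1}\ge a_i\,\xi(1)(n-i)/(i+1)$. Hence $a_{n-j}\le\binom nj\xi(1)^{-j}B_n(\xi)$. Only values $j=o(n)$ occur in the second claim.
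\end{proof}

Next we recall Theorem 3 of (Bordenave, Lelarge and Salez, 2013). Suppose that a sequence of finite bipartite graphs converges locally to the unimodular two-type Galton--Watson tree whose row and column degrees have finite means and generating functions $\psi$ and $\phi$. Put $w(t)=1-\phi'(1-t)/\phi'(1)$. Then the proportion of rows left out by a maximum matching tends to $\max_{[0,1]}\Phi$, where
\begin{equation}\label{BLS}
\Phi(t)=\psi(w(t))-\frac{\psi'(1)}{\phi'(1)}\big(1-\phi(1-t)-t\phi'(1-t)\big).
\end{equation}
We say that a sequence of random families, with a number of rows tending to infinity, is of \emph{type} $(\psi,\phi)$ if two conditions hold. First, given the row lengths and the column degrees, the entries are arranged uniformly at random. Second, the empirical laws of the lengths and of the degrees converge in probability, together with their means, to the laws given by $\psi$ and $\phi$. This is the bipartite configuration model, which converges locally in probability to the above tree. So the conclusion holds in probability.

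\begin{Lemma}\label{near}
Let $0\neq\eta\in\mathcal P$ satisfy $\eta'(0)=0$ and put $h=\eta'/\eta'(1)$. Consider random families of type $(\eta/\eta(1),\phi)$. If
\[
\int_0^u\big(w(h(s))-s\big)\eta''(s)\,ds\le0\quad\text{for all }0\le u\le1,
\]
then the deficiency divided by the number of rows tends to zero in probability.
\end{Lemma}

\begin{proof}
Fix $t$ and put $u=w(t)$. Since $\psi'=\psi'(1)h$, formula (\ref{BLS}) reads
\[
\frac{\Phi(t)}{\psi'(1)}=\int_0^uh(s)\,ds+\int_0^t(w(s)-u)\,ds .
\]
As $w$ is non-decreasing and $w(t)=u$, the second integral does not decrease when its upper limit is changed to $h(u)$. The resulting function of $u$ vanishes at $0$ and has derivative $(w(h(u))-u)h'(u)$. Hence it is non-positive, and $\Phi\le0$.
\end{proof}

We now work with $v$ columns. Let $C\subset[v]$ and $N=v-|C|$. A \emph{triangular extension} of $C$ is a family of $N$ rows with the following property. The rows can be listed as $\mathbf e_1,\ldots,\mathbf e_N$, and the columns outside $C$ as $j_1,\ldots,j_N$, so that $\mathbf e_i$ contains $j_i$ exactly once and has all its other entries in $C_{i-1}:=C\cup\{j_1,\ldots,j_{i-1}\}$. We count these by parking functions, as (Priez, 2015) does for acyclic automata.

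\begin{Lemma}\label{triang}
Let $0\ne\eta\in\mathcal P$ and suppose that $(N+1)\eta''(1)\le v\eta'(1)$. Then the triangular extensions of $C$ have total weight at least $\eta'(1)^N/(N+1)$.
\end{Lemma}

\begin{proof}
The rows with one marked entry, equal to a given column $j$, have total weight $\eta'(1)$. For each $j\notin C$ independently, choose such a row with probability proportional to its weight. A triangular extension has distinct rows and only one matching onto $[v]\setminus C$, so it arises from exactly one choice. It therefore suffices to show that the chosen rows form a triangular extension with probability at least $1/(N+1)$.

List the columns outside $C$ greedily. Let $j_{i+1}$ be the smallest unlisted column whose row has all its unmarked entries in $C_i$. If there is none, declare a failure and take the smallest unlisted column. Let $\tau_j\in\{0,\ldots,N\}$ be the least $i$ such that $C_i$ contains the unmarked entries of the row of $j$.

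Each possible value $a$ of the vector $(\tau_j)$ determines the list. By induction on $i$, the event $(\tau_j)=a$ coincides with the event that the times computed from this fixed list equal $a$. Hence the $\tau_j$ are i.i.d., and by the convexity of $\eta'$,
\[
\mathbb P(\tau_j\le i)=\frac{\eta'(1-(N-i)/v)}{\eta'(1)}\ge1-\frac{(N-i)\eta''(1)}{v\eta'(1)}\ge\frac{i+1}{N+1}.
\]
So $\tau_j$ is stochastically dominated by a uniform variable on $\{0,\ldots,N\}$. No failure occurs if, for each $i<N$, at least $i+1$ of the $\tau_j$ are at most $i$. This property is decreasing, and the vectors that have it are the $(N+1)^{N-1}$ parking functions (Konheim and Weiss, 1966). Its probability is thus at least $1/(N+1)$.
\end{proof}

The next lemma provides the four kinds of diagonal blocks.

\begin{Lemma}\label{blocks}
Let $0\ne\eta\in\mathcal P$ and $z=\eta'(1)$. The following hold as $v\to\infty$.
\begin{itemize}
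\item[(i)] If $\eta'(0)>0$ and $\eta''(1)\le z$, then $B_v(\eta)\ge z^ve^{-o(v)}$.
\item[(ii)] $B_v(\eta)\ge\eta''(0)^ve^{-o(v)}$.
\item[(iii)] If $\eta'(0)=0$ and $\int_0^u(1-e^{-\eta'(s)}-s)\eta''(s)\,ds\le0$ for all $u\in[0,1]$, then $A_v(\eta)\ge e^{v\eta(1)-o(v)}$.
\item[(iv)] If $\eta'(0)=0$ and
\[
H(u):=\int_0^u\Big(\frac{1-e^{-\eta'(s)}}{1-e^{-z}}-s\Big)\eta''(s)\,ds
\]
satisfies $H\le0$ on $[0,1]$ and $H(1)=0$, then $B_v(\eta)\ge(1-e^{-z})^ve^{v\eta(1)-o(v)}$.
\end{itemize}
\end{Lemma}

\begin{proof}
Write $\eta(t)=\sum_ka_kt^k$. For (i), add the row $(1)$ to a triangular extension of $\{1\}$ and use Lemma~\ref{triang}. For (ii), take a tree on $[v]$, write each edge as a row in either order, and add the row $(1,1)$. These families are matchable and have total weight $v^{v-2}(2a_2/v)^{v-1}a_2/v$. For (iii), the Poisson family is of type $(\eta/\eta(1),e^{z(t-1)})$, so that $w(t)=1-e^{-zt}$. Lemmas~\ref{near} and~\ref{repair} then apply.

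For (iv) we reverse the leaf removal of (Karp and Sipser, 1981). Put $x=z/(e^z-1)$, $y=1-x$ and $f(t)=e^t-1-t$. Direct integration gives $H(1)=\eta(1)-y$, so $\eta(1)=y$. Since $H\le0$ and $H(1)=H'(1)=0$, we also have $H''(1)\le0$, that is,
\begin{equation}\label{sub}
\eta''(1)\le e^z-1 .
\end{equation}

Fix $C\subset[v]$ of size $v'=\lceil yv\rceil+1$. A \emph{core} on $C$ is a family with $N_k=\lfloor a_kv\rfloor$ rows of each length $k$, with all entries in $C$, in which every column of $C$ occurs at least twice. It has $d=zv+O(1)$ entries. Let $\Sigma$ be a sum of $v'$ independent variables with generating function $\phi(t)=f(zt)/f(z)$. Each has mean $z/y$, so $\mathbb E\Sigma=d+O(1)$. By the local limit theorem, $\mathbb P(\Sigma=d)$ is of order $v^{-1/2}$. The cores on $C$ therefore have total weight
\begin{equation}\label{corew}
\prod_k\frac{(va_k)^{N_k}}{N_k!}\cdot\frac{d!}{v^d}\cdot\frac{f(z)^{v'}}{z^d}\,\mathbb P(\Sigma=d)=e^{(y-z)v+o(v)}f(z)^{yv}.
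\end{equation}

Choose a core with probability proportional to its weight. Its column degrees are the summands of $\Sigma$ conditioned on $\Sigma=d$. This event has only polynomially small probability, so the core is of type $(\eta/\eta(1),\phi)$. Here $w(t)=(1-e^{-zt})/(1-e^{-z})$, and the hypothesis of Lemma~\ref{near} is $H\le0$. Hence cores of deficiency $o(v)$ carry at least half of the weight (\ref{corew}).

Add to such a core a triangular extension of $C$. Since $v-v'+1\le xv$, inequality (\ref{sub}) allows us to use Lemma~\ref{triang}. The union has $v+O(1)$ rows and deficiency $o(v)$. Its largest subfamily in which no column occurs exactly once is the core, so the union determines $C$, the core and the extension. Summing over $C$ and using Lemma~\ref{repair}, we get
\[
B_v(\eta)\ge x^{-xv}y^{-yv}\,e^{(y-z)v}f(z)^{yv}\,z^{xv}\,e^{-o(v)}.
\]
As $f(z)/y=z/x=e^z-1$, this is the bound in (iv).
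\end{proof}

We now join the blocks. Given $0=t_0<t_1<\cdots<t_{m+1}=1$ with $m\ge1$, put $\ell_i=t_{i+1}-t_i$ and $v_i=\lfloor t_{i+1}n\rfloor-\lfloor t_in\rfloor$, and define
\begin{equation}\label{eta}
\eta_0(u)=\frac{\xi(\ell_0u)}{\ell_0},\qquad \eta_i(u)=\frac{\xi(t_i+\ell_iu)-\xi(t_i)-\xi'(t_i)\ell_iu}{\ell_i}\quad(1\le i\le m).
\end{equation}

\begin{Lemma}\label{glue}
For fixed $\xi\in\mathcal P$ and fixed $t_1,\ldots,t_m$,
\[
A_n(\xi)\ge e^{-o(n)}\prod_{i=0}^m\ell_i^{-\ell_in}\cdot\prod_{i=0}^{m-1}B_{v_i}(\eta_i)\cdot A_{v_m}(\eta_m).
\]
\end{Lemma}

\begin{proof}
Partition $[n]$ into sets $V_0,\ldots,V_m$ of sizes $v_0,\ldots,v_m$. A row is of \emph{class} $0$ if all its entries lie in $V_0$. It is of class $i\ge1$ if all its entries lie in $V_0\cup\cdots\cup V_i$ and at least two of them lie in $V_i$. Erasing the entries outside $V_i$ turns the class $i$ rows of the Poisson family into a Poisson family on $V_i$. The coefficients of its polynomial are $1+o(1)$ times those of $\eta_i$.

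Call a family \emph{compatible} with the partition if every row has a class, each erased family is matchable, and there are exactly $v_i$ rows of class $i$ for each $i<m$. Compatible families are matchable. Their weight, summed over all partitions, equals the right side of the lemma up to a factor $e^{o(n)}$. It remains to bound the number of partitions compatible with one matchable family $\cA$.

Call a set $V$ of columns \emph{closed} if exactly $|V|$ rows of $\cA$ lie inside $V$ and no row has exactly one entry outside $V$. For a compatible partition, $V_0\cup\cdots\cup V_i$ is closed for every $i<m$. Fix a matching of $\cA$, and draw arcs from each matched column to the remaining entries of its row. The rows inside a closed set $V$ are matched onto $V$. So no arc leaves $V$, and $V$ is a union of strong components.

We claim that a closed set is determined by those of its strong components that contain a cycle, where loops count as cycles. Suppose that two closed sets $V,V'$ contain the same such components and that $V\setminus V'\neq\emptyset$. Then $V\setminus V'$ induces an acyclic digraph. The row matched to a sink of this digraph has exactly one entry outside $V'$, a contradiction. Thus, if at most $\epsilon n$ strong components contain a cycle, then at most $2^{m\epsilon n}$ partitions are compatible with $\cA$.

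Otherwise the incidence multigraph of rows and columns has $s=\lceil\epsilon n/2\rceil$ row-disjoint cycles, each with at most $2/\epsilon$ rows. In the Poisson family, the rows with two marked entries equal to two given columns have total intensity $\xi''(1)/n$. So the expected number of ordered $s$-tuples of such cycles is at most $\kappa^s$, where $\kappa=\sum_{k\le2/\epsilon}\xi''(1)^k$. The sum over partitions is therefore at most
\[
2^{m\epsilon n}A_n(\xi)+(m+1)^ne^{n\xi(1)}\frac{\kappa^s}{s!}.
\]
The second term tends to zero, while $A_n(\xi)\ge1$. Since $\epsilon>0$ is arbitrary, the lemma follows.
\end{proof}

\noindent\emph{Proof of the lower bound in (\ref{bounds})}: Subfamilies of matchable families are matchable, so $A_n(\xi+\tilde\xi)\le e^{n\tilde\xi(1)}A_n(\xi)$ for $\tilde\xi\in\mathcal P$. Also $\Lambda$ is continuous in the coefficients of $\xi$. We may therefore assume that $c_1,c_2>0$, and in particular that $\xi''>0$ on $[0,1]$.

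Let $\theta$ be a minimizer and let $S$ be the support of $\zeta$. Since $M(0)>0$ and $M(1)=1-1/D<1$, we have $\Gamma'(0)<0<\Gamma'(1)$. By (\ref{opt}), $S\subset(0,1)$, and $\Gamma'=0\le\Gamma''$ on $S$. This gives
\begin{equation}\label{onS}
M(t)=t\quad\text{and}\quad M'(t)\le1\qquad\text{for all }t\in S .
\end{equation}
Cover $[0,1]$ by finitely many closed intervals of length $\delta$. In each interval that meets $S$, select the smallest and the largest point of $S$, and let $t_1<\cdots<t_m$ be the selected points. Then $\theta=0$ on $(0,t_1)$ and $\theta=1$ on $(t_m,1)$. For $1\le i<m$, either $\ell_i\le\delta$ or $\theta$ is a positive constant on $(t_i,t_{i+1})$.

Let $\bar g_i$ be the average of $g$ over $[t_i,t_{i+1}]$. Put $\gamma_i=\liminf_vv^{-1}\log B_v(\eta_i)$ for $i<m$ and $\gamma_m=\liminf_vv^{-1}\log A_v(\eta_m)$. We claim that
\begin{equation}\label{claim}
\gamma_i\ge\log(D\ell_i)-\bar g_i-O(\delta)\qquad(0\le i\le m),
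\end{equation}
where the implied constant depends only on $\xi$.

\emph{The first interval.} On $[0,t_1]$ we have $g=g(0)$ and $M=e^{g(0)}\xi'/D$. By (\ref{onS}),
\[
\eta_0'(1)=\xi'(t_1)=D\ell_0e^{-g(0)}\qquad\text{and}\qquad\eta_0''(1)=t_1\xi''(t_1)\le\eta_0'(1).
\]
Lemma~\ref{blocks}(i) gives (\ref{claim}).

\emph{Short intervals.} Let $1\le i<m$ and $\ell_i\le\delta$. By (\ref{onS}) there is $s\in(t_i,t_{i+1})$ with $M'(s)=1$, that is, $\xi''(s)=De^{-g(s)}$. The functions $g$ and $\log\xi''$ are Lipschitz, and $\eta_i''(0)=\ell_i\xi''(t_i)$. Lemma~\ref{blocks}(ii) gives (\ref{claim}).

\emph{The remaining intervals.} Let $i\ge1$, let $\theta=\theta_i>0$ on $(t_i,t_{i+1})$, and put $\eta=\theta_i\eta_i$ and $z=\eta'(1)$. Then $g(t_i+\ell_iu)=g(t_i)-\eta'(u)$. Consequently $\bar g_i=g(t_i)-\eta(1)$ and
\begin{equation}\label{Mblock}
M(t_i+\ell_iu)=t_i+\ell_i\,\sigma\,(1-e^{-\eta'(u)}),\qquad\text{where }\sigma:=\frac{e^{g(t_i)}}{D\ell_i\theta_i}.
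\end{equation}
Since $t_i$ minimizes $\Gamma$, we have for $0\le u\le1$ that
\begin{equation}\label{Gblock}
\int_0^u\big(\sigma(1-e^{-\eta'(s)})-s\big)\eta''(s)\,ds=\frac{\theta_i}{\ell_i}\big(\Gamma(t_i)-\Gamma(t_i+\ell_iu)\big)\le0 .
\end{equation}
If $i<m$, then $t_{i+1}\in S$. So $\sigma=1/(1-e^{-z})$ by (\ref{onS}) and (\ref{Mblock}), and (\ref{Gblock}) is an equality at $u=1$. Since $B_v(\eta_i)=\theta_i^{-v}B_v(\eta)$, Lemma~\ref{blocks}(iv) gives
\[
\gamma_i\ge\eta(1)-\log(\sigma\theta_i)=\log(D\ell_i)-\bar g_i .
\]
If $i=m$, then $\theta_m=1$ and $g(t_m)=z$. Substituting $M(1)=1-1/D$ into (\ref{Mblock}) shows that $\sigma=1$, and Lemma~\ref{blocks}(iii) gives the same bound. This proves (\ref{claim}).

From Lemma~\ref{glue} and (\ref{claim}) we obtain
\[
\liminf_{n\to\infty}\frac1n\log A_n(\xi)\ge\sum_{i=0}^m\ell_i(\gamma_i-\log\ell_i)\ge\log D-\int_0^1g-O(\delta)=\Lambda(\xi)-O(\delta).
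\]
Letting $\delta\to0$ completes the proof of Proposition~\ref{prop}. \qed

\section{Proof of Theorem~\ref{main}}\label{proofsec}

We first fix the number of rows of each length. Let $K$ be a finite non-empty set of positive integers. For $N=(N_k)_{k\in K}$ with $|N|:=\sum_kN_k\le n$, let $Q_n(N)$ be the probability that a family of independent uniform tuples, $N_k$ of them of length $k$, is matchable. For $s\in\mathbb R^K$ put $\xi_s(t)=\sum_{k\in K}e^{s_k}t^k$ and $L(s)=\Lambda(\xi_s)$. Then
\begin{equation}\label{sum}
A_n(\xi_s)=\sum_{|N|\le n}Q_n(N)\prod_{k\in K}\frac{(ne^{s_k})^{N_k}}{N_k!}.
\end{equation}
On the simplex $\Delta=\{q\in[0,1]^K:\sum_kq_k\le1\}$ define
\[
J_K(q):=\inf_s\big(L(s)-q\cdot s\big)+\sum_{k\in K}q_k\log\frac{q_k}{e}.
\]
We show that
\begin{equation}\label{fixed}
\frac1n\log Q_n(N)\longrightarrow J_K(q)\qquad\text{whenever }|N|\le n\text{ and }N/n\to q .
\end{equation}

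The upper bound follows by keeping one term of (\ref{sum}) and using Proposition~\ref{prop} and Stirling's formula. For the lower bound, note that one can pass from $N$ to $N'$ by first deleting rows and then adding rows. The remarks after (\ref{add}) give
\begin{equation}\label{cont}
Q_n(N')\ge\frac{j!}{n^j}\,Q_n(N)\qquad\text{if }|N|,|N'|\le n\text{ and }\|N-N'\|_1\le j\le n .
\end{equation}
So for each $q$ it is enough to prove the lower bound along one sequence $N$.

By (\ref{sum}) and Proposition~\ref{prop}, $L$ is convex. If $\theta$ is a minimizer for $\xi_s$, then the smooth function $s'\mapsto F(\xi_{s'},\theta)$ lies above $L$ and touches it at $s$. Hence $L$ is differentiable, with
\begin{equation}\label{grad}
\frac{\partial L}{\partial s_k}(s)=c_k\frac{\partial F}{\partial c_k}(\xi_s,\theta).
\end{equation}
Suppose that $q=\nabla L(s)$. Then the infimum in $J_K(q)$ is attained at $s$, so
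\begin{equation}\label{attain}
J_K(q)=\Lambda(\xi_s)+\sum_{k\in K}q_k\log\frac{q_k}{e\,c_k},\qquad c_k=e^{s_k}.
\end{equation}
Choose $N$ with probability proportional to its term in (\ref{sum}). Then $n^{-1}\log\mathbb Ee^{u\cdot N}\to L(s+u)-L(s)$ for every $u\in\mathbb R^K$, and Chernoff's bound shows that $N/n\to q$ in probability. The sum has polynomially many terms. So there is a deterministic sequence $N$, with $N/n\to q$, whose term is $e^{nL(s)-o(n)}$. By (\ref{attain}), this proves (\ref{fixed}) for such $q$.

By (\ref{cont}) we have $Q_n(N)\ge n!/n^n$, and so (\ref{sum}) gives $L(s)\ge\max(0,\max_ks_k)$. If $q$ is an interior point of $\Delta$, then $L(s)-q\cdot s\to\infty$ as $\|s\|\to\infty$, and hence $q=\nabla L(s)$ for some $s$. If $q$ is a boundary point, approach it along a segment by interior points $q'$. The function $q\mapsto\inf_s(L(s)-q\cdot s)$ is concave and finite on $\Delta$, so $\liminf J_K(q')\ge J_K(q)$. Together with (\ref{cont}), this proves (\ref{fixed}) on all of $\Delta$. It also follows from (\ref{fixed}) and (\ref{cont}) that $J_K$ is continuous on $\Delta$.

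We now return to the matrix $X$. Let $N_k=\#\{i:r_i=k\}$, and let $P_K$ be the probability that the rows with $r_i\in K$ can be matched. The entries of a uniform $k$-tuple can be enlarged to a uniform $k$-set, so $P_K\ge Q_n(N)$. On the other hand, with probability bounded away from zero none of the tuples has a repeated entry, and on this event they form independent uniform sets. So $P_K=O(Q_n(N))$, and $n^{-1}\log P_K\to J_K(p)$, where $p$ is restricted to $K$. Since $\mathbb P(T_n>0)\le P_K$ for every $K$, we get
\[
\limsup_{n\to\infty}\frac1n\log\mathbb P(T_n>0)\le\inf_KJ_K(p)=J(p).
\]

For the converse take $K=[R]$, and add the rows with $r_i>R$ one at a time. By (\ref{add}), a matchable family of $i$ rows survives such a step with probability at least $1-(i/n)^R$. Therefore
\[
\frac{\mathbb P(T_n>0)}{P_K}\ge\prod_{i=0}^{n-1}\Big(1-\Big(\frac in\Big)^R\Big)\ge\exp\Big(n\int_0^1\log(1-t^R)\,dt\Big)\ge e^{-2n/R},
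\]
because the integral equals $-\sum_{j\ge1}\frac1{j(jR+1)}$. The lower limit of $n^{-1}\log\mathbb P(T_n>0)$ is thus at least $J(p)-2/R$. Letting $R\to\infty$ completes the proof. \qed

\subsection*{\em Proof of Corollary~\ref{cor}}

If $p$ is supported on a finite set $K$, then (\ref{fixed}) shows that $J(p)=J_K(p)$. In each case we exhibit a function $\theta$ satisfying (\ref{opt}) and then use (\ref{grad}) and (\ref{attain}).

\medskip\noindent\emph{Proof of (b)}: Take $\xi=ct^r$. Let $\theta$ equal $\theta_*:=(e^\lambda-1)(1-b)/b\in(0,1]$ on $[0,b)$ and $1$ on $[b,1]$, so that $\zeta$ is supported in $\{0,b\}$. Then $\theta_*\xi'(b)=\lambda$, $D=e^{g(b)}/(1-b)$ and
\[
M(bu)=b\,\frac{1-e^{-\lambda u^{r-1}}}{1-e^{-\lambda}}\qquad(0\le u\le1).
\]
Hence $M(0)=0$ and $M(b)=b$, and (\ref{lambda}) is equivalent to $\Gamma(0)=\Gamma(b)$. In particular $M(t)-t$ also vanishes at some $a\in(0,b)$.

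Up to an additive constant, $\log M'(t)$ equals $(r-2)\log t+g(t)$, which is strictly concave. By Rolle's theorem, $M(t)-t$ has no zeros other than $0$, $a$ and $b$. It is negative on $(0,a)$ since $M'(0)=0$, positive on $(a,b)$ since $\Gamma(0)=\Gamma(b)$, and negative on $(b,1]$ since $M(1)<1$. Thus $\Gamma$ is smallest at $0$ and $b$, and (\ref{opt}) holds.

Keep this $\theta$ fixed and let $c$ vary. With $z=\theta_*crb^{r-1}$ we have
\[
F(ct^r,\theta)=\log\Big(1+\frac{e^z-1}{\theta_*}\Big)-\frac{r-1}{r}\,bz+c\big(1-b^r-r(1-b)b^{r-1}\big).
\]
At $z=\lambda$, equation (\ref{lambda}) gives $c\,\partial F/\partial c=\alpha$, and (\ref{attain}) becomes the stated formula. Finally, $\alpha$ is continuous in $b$, equals $\alpha_r$ at $b=1-e^{-\lambda}$ and tends to $1$ as $b\to1$.

\medskip\noindent\emph{Proof of (a)}: Let $b\to1$ in (b). We have $1-\alpha=O(1-b)$ and $c(1-b)\to\lambda/(r(e^\lambda-1))$, so the formula in (b) tends to $\log\rho_r$. The claim follows from the continuity of $J_{\{r\}}$ and Theorem~\ref{main}.

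\medskip\noindent\emph{Proof of (c)}: Let $K=\{k:c_k>0\}$ and consider the polynomial $\chi=\kappa\xi$ for large $\kappa$. Choose $b\in(0,1)$ with $(1-b)\chi''(b)=1$, so that $1-b=O(1/\kappa)$. Let $\theta=\chi'''/(\chi'')^2$ on $[0,b)$ and $\theta=1$ on $[b,1]$. The function $\chi'''/(\chi'')^2=-(1/\chi'')'$ is non-negative, non-decreasing and $O(1/\kappa)$ on $[0,1]$, so $\theta\in\Theta$. Define $g$, $D$, $M$ and $\Gamma$ from $(\chi,\theta)$.

Since $(\log M')'=\chi'''/\chi''-\theta\chi''$, the function $M'$ equals a constant $\gamma$ on $[0,b]$ and decreases on $[b,1]$. We have $M(b)=\gamma b$ and
\[
1-M(b)=\frac{e^{g(b)}}{D}=\frac{\gamma}{\chi''(b)}=\gamma(1-b),
\]
so $\gamma=1$. Hence $\Gamma$ is constant on $[0,b]$ and non-decreasing on $[b,1]$, and (\ref{opt}) holds.

On $[b,1]$ we have $\log M'=O(1)$ and $M(t)-t=O(1/\kappa)$. Therefore
\[
\Lambda(\chi)=\int_0^1\log\frac{\chi''}{M'}=\log\kappa+\int_0^1\log\xi''+O(1/\kappa),
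\]
and the gradient (\ref{grad}) has coordinates
\[
q_k=\int_0^1\kappa c_k\,k(k-1)t^{k-2}\Big(\frac{M'(t)}{\chi''(t)}+\theta(t)\big(M(t)-t\big)\Big)dt=p_k+O(1/\kappa).
\]
Substitute these into (\ref{attain}), with coefficients $\kappa c_k$, and let $\kappa\to\infty$. Since $\sum_kp_k=1$, the terms containing $\log\kappa$ cancel in the limit, and the continuity of $J_K$ gives the result. \qed

\end{document}
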